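# A Short Proof of a 3/4-Approximation for the Unweighted Spanning Star Forest Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spanning star forest problem asks for a spanning subgraph of a given unweighted graph in which every component is a star and the number of edges is as large as possible. Chen, Engelberg, Nguyen, Raghavendra, Rudra and Singh showed that it has a polynomial time 0.71-approximation algorithm.

We give a short proof of their theorem, with ratio 3/4. The algorithm consists of two greedy loops and a maximum matching. The analysis is one exchange argument and one count, and the only result it takes from elsewhere is that maximum matchings can be found in polynomial time. A better ratio is known through a longer argument, so the contribution here is the simplicity of the proof.

## 1 Introduction

A *star* is a tree in which one vertex, the *center*, is adjacent to all the others. A single vertex counts as a star. A *spanning star forest* of a graph is a spanning subgraph whose components are stars, and we seek one with the most edges. Having many edges is the same as having few centers, so this is the dominating set problem with the complementary objective.

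Nguyen et al. [9], motivated by the alignment of genomic sequences, gave a 0.6-approximation algorithm. The main theorem of Chen et al. [2] raises the ratio to 0.71. Their proof solves a linear program and rounds it nonlinearly. It also cuts off pendant trees, solves them exactly, and invokes an algorithm of [9] that finds a star forest with at least $3n/5$ edges in a connected graph with $n\ge 8$ vertices and minimum degree at least two. A numerical estimate combines the two guarantees.

The best ratio we know of is $193/240\approx 0.804$, due to Athanassopoulos et al. [1]. They view the problem as complementary set cover, adapt the semi-local optimization algorithm of Duh and Fürer [4], and analyze it with factor-revealing linear programs. The same view connects the problem to color saving, for which Halldórsson [7] and Tzeng and King [10] had earlier obtained the ratio 3/4.

### 1.1 Our Results and Techniques

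We prove that a deterministic polynomial time algorithm achieves the ratio 3/4 on every unweighted graph. This implies the main theorem of [2]. The weighted problems and the hardness results of that paper are not treated here.

The outline comes from the work on set cover and color saving. Goldschmidt, Hochbaum and Yu [6] take large sets greedily and finish with a matching. For the ratio 3/4, sets with four or more new elements are always safe to take. The difficulty lies in the remaining instance, whose sets have size at most three, where one must avoid covering too many elements one at a time.

Two ways of controlling these *singletons* are closest to this paper. Duh and Fürer [4] run a local search that inserts and deletes triples, recomputing a matching each time. They bound the singletons through the structure of a graph that compares the local optimum with an optimal cover. Alternatively, minimizing the number of singletons amounts to packing edges and prescribed triangles. This is solved by the extensions of matching theory due to Cornuéjols, Hartvigsen and Pulleyblank [3] and Hell and Kirkpatrick [8]. Either route gives the ratio 3/4 quickly once its underlying theorem is granted, and most of the work lies in that theorem.

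We replace this part of the argument by one rule: *take a triple whenever deleting it lowers the matching number by at most one.* No choice is ever undone. Testing greedy choices in this way resembles the restricted phase that [4] uses for larger sets. Lemma 1 shows directly that the rule leaves no more singletons than an optimal solution has on the same vertices. Its proof changes a single edge of a matching, and needs no alternating paths, comparison graph or decomposition theorem.

## 2 Preliminaries

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices. It need not be connected and may have isolated vertices. We write $N[v]$ for the set consisting of $v$ and its neighbors, and say that $v$ *dominates* the vertices of $N[v]$. A set $D\subseteq V$ is *dominating* if every vertex is dominated by a member of $D$. Let $\gamma$ be the smallest size of a dominating set, and let $OPT(G)$ be the largest number of edges in a spanning star forest.

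A spanning star forest with $k$ stars has $n-k$ edges, and its $k$ centers form a dominating set. Conversely, given a dominating set $D$, joining each vertex outside $D$ to one neighbor in $D$ gives a spanning star forest with $n-|D|$ edges. Hence

$$OPT(G)=n-\gamma. \tag{1}$$

Let $H$ be the graph on $V$ in which two distinct vertices are adjacent if some vertex of $G$ dominates both. Thus every set $N[v]$ is a clique of $H$. Neighborhoods and domination always refer to $G$, and matchings always refer to $H$. For $X\subseteq V$, let $\nu(X)$ be the size of a maximum matching of the induced subgraph $H[X]$. We use one known result.

**Theorem 1 ([5]).** *A maximum cardinality matching of any graph can be computed in deterministic polynomial time.*

## 3 A Matching-Based Algorithm

The algorithm builds a set $D$ of centers, which is initially empty. In Steps 1 and 2, $R$ denotes the set of vertices that the current $D$ does not dominate.

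> **MATCHING-ALG.**
>
> 1. While some $v\in V$ has $|N[v]\cap R|\ge 4$, add $v$ to $D$.
> 2. While some $v\in V$ has $|N[v]\cap R|=3$ and $\nu(R\setminus N[v])\ge \nu(R)-1$, add $v$ to $D$.
> 3. Let $W$ be the set of vertices still undominated, and compute a maximum matching of $H[W]$. For each of its edges, add to $D$ a vertex that dominates both ends. Also add to $D$ every unmatched vertex of $W$.
> 4. Join each vertex outside $D$ to one neighbor in $D$.

After Step 3 the set $D$ is dominating, so the output is a spanning star forest with $n-|D|$ edges. The two loops add at most $n$ vertices in total, and each search for a vertex tests at most $n$ candidates. By Theorem 1, the running time is polynomial.

Let $U$ be the set of vertices that are undominated at the end of Step 1. Then

$$|N[v]\cap U|\le 3\qquad\text{for all } v\in V. \tag{2}$$

Let $T_1,\dots,T_t$ be the triples removed from $R$ in Step 2. They are triangles of $H$, and they partition $U\setminus W$. Put $m=\nu(W)$, and let $s=|W|-2m$ be the number of unmatched vertices in Step 3. Removing each triple lowered $\nu(R)$ by at most one, so

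$$\nu(U)\le m+t. \tag{3}$$

Now fix a minimum dominating set, and assign each vertex of $U$ to one member of this set that dominates it. A *class* is a nonempty set consisting of all vertices assigned to the same member. The classes partition $U$, and there are at most $\gamma$ of them. Each is a clique of $H$, and by (2) each has at most three vertices.

**Lemma 1.** *At least $s$ classes consist of a single vertex.*

*Proof.* Call an edge *internal* if its ends lie in the same class. Among the maximum matchings of $H[W]$, choose $M$ with the most internal edges. This choice is made only for the analysis. Exactly $s$ vertices of $W$ are not covered by $M$, and we show that each of them is alone in its class.

Let $x$ be such a vertex, and suppose that its class $Q$ contains another vertex $y$. Then $xy$ is an edge of $H[U]$. There are three cases.

- *$M$ does not cover $y$.* This includes the case that $y$ lies in one of the triples. Each triangle $T_i$ is disjoint from $W$ and has an edge avoiding $y$. These $t$ edges, together with $M$ and $xy$, form a matching of $H[U]$ of size $m+t+1$. This contradicts (3).
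- *$M$ contains an edge $yz$ with $z\notin Q$.* Replacing $yz$ by $xy$ gives a maximum matching of $H[W]$ with more internal edges. This contradicts the choice of $M$.
- *$M$ contains an edge $yz$ with $z\in Q$.* Then $Q=\{x,y,z\}\subseteq W$. By (2), the vertex $v$ to which $Q$ is assigned satisfies $N[v]\cap W=Q$. The matching $M\setminus\{yz\}$ avoids $Q$, so $\nu(W\setminus N[v])\ge\nu(W)-1$. This contradicts the termination of Step 2. ∎

A count now gives the result.

**Theorem 2.** *On every unweighted graph $G$, MATCHING-ALG finds in polynomial time a spanning star forest with at least $\frac34\,OPT(G)$ edges. In particular, it is a 0.71-approximation algorithm.*

*Proof.* There are at most $\gamma$ classes, each of size at most three, and by Lemma 1 at least $s$ of them have size one. Hence

$$|U|+2s\le 3\gamma.$$

Step 1 adds at most $(n-|U|)/4$ vertices to $D$. Steps 2 and 3 add at most $t+m+s$ vertices, which is at most $(|U|+s)/2$ because $|U|=3t+2m+s$. Therefore

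$$|D|\;\le\;\frac{n-|U|}{4}+\frac{|U|+s}{2}\;=\;\frac{n+|U|+2s}{4}\;\le\;\frac{n+3\gamma}{4}.$$

By (1), the output has $n-|D|\ge\frac34(n-\gamma)=\frac34\,OPT(G)$ edges. ∎

We close with two remarks.

- The analysis is tight. On the cycle with vertices $1,\dots,6$, Steps 1 and 2 add nothing. Step 3 may choose the matching $\{12,34,56\}$ and the centers $1,3,5$. The output then has three edges, while the optimum has four.
- The bound on $|D|$ uses no special property of neighborhoods. Given an explicit family of sets covering $n$ elements, run Steps 1–3 with these sets in place of the sets $N[v]$, covering each unmatched element by any set that contains it. If the smallest cover has $\gamma$ sets, the same proof shows that at most $(n+3\gamma)/4$ sets are chosen.
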